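\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tm}{\operatorname{tm}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}

\title{Optimal Finite-Sample Moment Matching\\ with Fenchel-Young Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fenchel-Young losses allow densities with sparse, parameter-dependent support to be fitted by convex optimization. Martins et al.\ (2022) proved that, in a linearly parametrized family, minimizing such a loss amounts to matching moments. This leaves open whether the moments of a random sample can be matched, and whether the matching density is accurate.

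This paper turns the equivalence into a finite-sample theorem on general measure spaces. If the $M$ statistics have leverage at most $K$, then $O(K\log M)$ samples suffice for a minimizer to exist and to satisfy an oracle inequality, with remainder of order $M/n$ for Shannon and Tsallis regularizers. The classical condition for exponential families requires more than $KM$ samples. Without a leverage bound, moment matching can have constant error at any sample size, even with three parameters. Dropping the $O(M)$ highest-scoring observations repairs this, and preserves both convexity and the equivalence. Every bounded member of every $\alpha$-sparse family is then estimated at rate $M/n$, with no logarithmic factor and no condition on the statistics beyond integrability. Finally, we show that the sample size, the amount of trimming, and the rate are all of optimal order.
\end{abstract}

\section{Introduction}

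In an exponential family, maximum likelihood selects the member whose expected statistics agree with those of the data. \citet{martins} extended this principle to \textbf{Fenchel-Young losses} \citep{blondel} on arbitrary domains. Their result applies in particular to \textbf{$\alpha$-sparse families}, which are generated by Tsallis entropies and whose members may vanish on large sets.

The principle describes the minimizer, but does not say that it exists or that it is close to the true density. For exponential families, \citet{barron} answered both questions in terms of the number $M$ of statistics and their \textbf{leverage} $K\ge M$. They obtained an estimation error of order $M/n$ when $KM/n\to0$ and the log-density is well approximated in the supremum norm. Their argument relies on the local curvature of the log-partition function. Sparse families offer no comparable curvature: once a region leaves the support, lowering its score no longer changes the density.

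\paragraph{This paper.}
We strengthen the moment matching theorem of \citet[\S3.2]{martins} in three ways. The first two form our main result, Proposition~\ref{prop:main}, which Proposition~\ref{prop:tsallis} specializes to Tsallis regularizers.
\begin{itemize}
\item \textbf{Exact matching.} Once $n\gtrsim K\log M$, their estimator exists with high probability and satisfies an oracle inequality in the Fenchel-Young loss. The leading constant can be taken arbitrarily close to one, and the model may be misspecified.
\item \textbf{Trimmed matching.} Their equivalence is the case $k=0$ of an equivalence for convex losses that drop $k$ observations. With $k$ of order $M$, no leverage bound is needed. For example, a sparsemax density bounded by $B$ is estimated with squared $L^2$ error $O(BM/n)$, with a universal constant, whatever the domain and the statistics.
\item \textbf{Optimality.} None of the orders $K\log M$, $M$, and $M/n$ can be improved in general. Without trimming, the error in a sparse family can be constant at any sample size.
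\end{itemize}
The proofs use no Hessian. We show instead that the sample moments are \emph{exactly} the moments of a small perturbation of the true density (Proposition~\ref{prop:tilt}). This fact does not involve the regularizer, so one event serves all Fenchel-Young losses.

\paragraph{Notation.}
Let $(S,\mathcal A,\nu)$ be a $\sigma$-finite measure space and $\phi:S\to\R^M$ a measurable vector of statistics, $M\ge1$. We write $f_\theta=\theta^\top\phi$, and $\cP$ for the set of densities $q$ with $\E_q\|\phi\|<\infty$. The observations $t_1,\dots,t_n$ are i.i.d.\ with density $p\in\cP$. We put $Pg=\E_p[g]$, $P_ng=\frac1n\sum_i g(t_i)$, and $[a]_+=\max\{a,0\}$. For a confidence parameter $\delta\in(0,1)$, let
\[
\eps:=\frac{M+\log(1/\delta)}{n}.
\]
Unless stated otherwise, $C$ is a universal constant and $C_\alpha,c_\alpha>0$ depend only on $\alpha$. Their values may change between occurrences.

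\paragraph{Table of contents.}
All proofs are in the appendix.
\begin{itemize}\itemsep0pt
\item[\S\ref{sec:loss}] Trimmed Fenchel-Young Losses
\item[\S\ref{sec:main}] Finite-Sample Moment Matching
\item[\S\ref{sec:tsallis}] Tsallis Regularizers and Sparse Families
\item[\S\ref{sec:lower}] Lower Bounds
\item[\S\ref{sec:related}] Related Work
\end{itemize}

\section{Trimmed Fenchel-Young Losses}\label{sec:loss}

\subsection{Warm-up: Exact moment matching}

Let $\Omega:\cP\to\R\cup\{+\infty\}$ be convex, with $\Omega(p)<\infty$. Its conjugate and its Fenchel-Young loss are
\[
\Omega^*(f)=\sup_{q\in\cP}\bigl\{\E_q[f]-\Omega(q)\bigr\},\qquad
L_\Omega(f;q)=\Omega^*(f)+\Omega(q)-\E_q[f]\ \ge 0 .
\]
The function $\Psi(\theta):=\Omega^*(f_\theta)$ is convex and lower semicontinuous. We assume that $\Theta:=\{\Psi<\infty\}$ is nonempty. The maximizing density for $f_\theta$ is denoted by $p_\theta$, and its moments by $\mu(\theta):=\E_{p_\theta}[\phi]$.

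We call $\theta$ \textbf{regular} if it is interior to $\Theta$, $p_\theta$ exists, and $\Psi$ is differentiable at $\theta$. In that case $\nabla\Psi(\theta)=\mu(\theta)$. The theorem of \citet{martins}, with its implicit regularity assumption spelled out, says that $\Psi(\theta)-P_nf_\theta$ is convex and that a regular $\hat\theta$ minimizes it if and only if $\mu(\hat\theta)=P_n\phi$.

\subsection{Definition}

A few observations can dominate this loss, because the model is rewarded for placing tall spikes on them. We therefore discard the \emph{highest} scores, as \citet{liu} did for density ratios.

\begin{definition}[Trimmed Fenchel-Young loss]
For an integer $0\le k<n$, let $\tm_k(f)$ be the mean of the $n-k$ smallest values among $f(t_1),\dots,f(t_n)$. The $k$-trimmed loss and the set of $k$-trimmed moments are
\[
\hat L_k(\theta):=\Psi(\theta)-\tm_k(f_\theta),\qquad
W_k:=\Bigl\{\sum_{i}w_i\phi(t_i):\ 0\le w_i\le\tfrac1{n-k},\ \sum_i w_i=1\Bigr\}.
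\]
For $\xi\ge0$, a $\xi$-minimizer is a point $\hat\theta$ with $\hat L_k(\hat\theta)\le\inf\hat L_k+\xi$.
\end{definition}

\subsection{Properties}

The next result is proved in Appendix~\ref{app:loss}.

\begin{proposition}[Convexity and trimmed moment matching]\label{prop:equiv}
The loss $\hat L_k$ is convex. A regular $\hat\theta$ minimizes it if and only if
\[
\mu(\hat\theta)\in\operatorname*{arg\,min}_{v\in W_k}\hat\theta^\top v .
\]
\end{proposition}

The fitted density thus matches the moments of a reweighted sample. Observations scoring below a threshold get weight $1/(n-k)$, those above it get weight zero, and ties share what remains. Since $W_0=\{P_n\phi\}$, the case $k=0$ is the original theorem.

\section{Finite-Sample Moment Matching}\label{sec:main}

\subsection{Tilts and leverage}

Our bounds involve one quantity attached to the regularizer and one attached to the statistics.

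\begin{definition}[Tilts, modulus, and leverage]
Let $\cH(r)$ be the set of measurable $h$ with $|h|\le1$ $P$-almost surely, $Ph=0$, and $Ph^2\le r$. We call the density $(1+h)p$ a tilt of $p$. The modulus of $\Omega$ at $p$ is
\[
\omega(r):=\sup_{h\in\cH(r)}\bigl\{\Omega((1+h)p)+\Omega((1-h)p)-2\Omega(p)\bigr\}.
\]
If $\phi$ has a nonsingular covariance matrix $\Sigma$ under $p$, its leverage $K$ is the $P$-essential supremum of $(\phi-P\phi)^\top\Sigma^{-1}(\phi-P\phi)$. Otherwise $K:=\infty$.
\end{definition}

We also use the approximation error, the symmetrized loss, and the width of $W_k$:
\begin{gather*}
L^\star:=\inf_{\theta\in\Theta}L_\Omega(f_\theta;p),\qquad
L^{\rm sym}_\Omega(\theta,\theta'):=\inf_{q\in\cP}\bigl\{L_\Omega(f_\theta;q)+L_\Omega(f_{\theta'};q)\bigr\},\\
\Delta_k(\theta):=\max_{v\in W_k}\theta^\top v-\min_{v\in W_k}\theta^\top v .
\end{gather*}
Note that $(n-k)\Delta_k(\theta)$ is the sum of the $k$ largest sample scores minus the sum of the $k$ smallest. Hence $\Delta_k(\theta)$ is at most $k/(n-k)$ times the range of $f_\theta$ on the sample.

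\subsection{Main result}

The following is proved in Appendix~\ref{app:main}.

\begin{proposition}[Existence and accuracy of moment matching]\label{prop:main}
There is a universal constant $C_0$ such that each statement below holds with probability at least $1-\delta$, simultaneously for all $\Omega$ as in \S\ref{sec:loss} with $\omega(1)<\infty$.
\begin{enumerate}
\item \textbf{Exact matching.} Let $0<\gamma\le\frac12$ and $n\ge C_0\gamma^{-2}K\log(2M/\delta)$. Then $\hat L_0$ has a minimizer, and every minimizer $\hat\theta$ satisfies
\begin{equation}\label{eq:exact}
L_\Omega(f_{\hat\theta};p)\le(1+4\gamma)L^\star+2\gamma\,\omega(C_0\eps/\gamma^2).
\end{equation}
\item \textbf{Trimmed matching.} Let $C_0(M+\log(1/\delta))\le k\le n/2$, with $K=\infty$ allowed. Then $\hat L_k$ is bounded below, and every $\xi$-minimizer $\hat\theta$ satisfies, for all $\theta\in\Theta$,
\begin{equation}\label{eq:trimmed}
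L^{\rm sym}_\Omega(\hat\theta,\theta)\le2L_\Omega(f_\theta;p)+\omega(C_0\eps)+\Delta_k(\theta)+\xi .
\end{equation}
\end{enumerate}
\end{proposition}

The minimization is unconstrained and unpenalized, and $\hat\theta$ need not be regular. In \eqref{eq:trimmed}, \textbf{the width is evaluated only at the comparator} $\theta$, so no control on the fitted score is needed.

\subsection{Sample moments are moments of a tilt}

Both parts follow from the next result, proved in Appendix~\ref{app:tilt}.

\begin{proposition}[Tilt representation]\label{prop:tilt}
For a universal $C_0$, each statement below holds with probability at least $1-\delta$.
\begin{enumerate}
\item If $0<\gamma\le\frac12$ and $n\ge C_0\gamma^{-2}K\log(2M/\delta)$, there is $h\in\cH(C_0\eps)$ with $|h|\le\gamma$ and $P[(1+h)\phi]=P_n\phi$.
\item If $C_0(M+\log(1/\delta))\le k\le n/2$, there is $h\in\cH(C_0\eps)$ with $P[(1+h)\phi]\in W_k$.
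\end{enumerate}
\end{proposition}

For the first part, we clip the least-squares solution $h$ and repair the moments with one projection. The second part holds for every distribution with a mean. By duality it reduces to a deviation bound for clipped affine functions. The usual Vapnik-Chervonenkis (VC) estimate would lose a factor $\log(n/M)$, which Lemma~\ref{lem:clip} removes.

\section{Tsallis Regularizers and Sparse Families}\label{sec:tsallis}

For $\alpha>1$ let $\Omega_\alpha(q)=(\int q^\alpha-1)/(\alpha(\alpha-1))$, and let $\Omega_1(q)=\int q\log q$. The maximizing densities have the form
\[
p_\theta=\exp_{2-\alpha}(f_\theta-\tau(\theta)),\qquad
\exp_{2-\alpha}(u):=[1+(\alpha-1)u]_+^{1/(\alpha-1)},\qquad \exp_1:=\exp,
\]
and any density of this form is the maximizer for its score \citep[\S4.2]{martins}. For $\alpha>1$ these are the $\alpha$-sparse families. We measure errors by
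\[
d_\alpha(q,q')^2:=\int\bigl(q^{\alpha/2}-q'^{\,\alpha/2}\bigr)^2d\nu ,
\]
which is the squared $L^2$ distance in the sparsemax case $\alpha=2$. If the supremum defining $\Psi(\theta)$ is finite but not attained, $p_\theta$ denotes the $d_\alpha$-limit of maximizing sequences. Appendix~\ref{app:tsallis} shows that this limit exists, and proves the following.

\begin{proposition}[Rates for Tsallis regularizers]\label{prop:tsallis}
Let $\Omega=\Omega_\alpha$ and $p\le B$.
\begin{enumerate}
\item For $\alpha\ge1$ we have $\omega(r)\le C_\alpha B^{\alpha-1}r$, so \eqref{eq:exact} gives
\[
L_{\Omega_\alpha}(f_{\hat\theta};p)\le(1+4\gamma)L^\star+C_\alpha B^{\alpha-1}\eps/\gamma .
\]
For $\alpha=1$ no bound on $p$ is needed.
\item Let $\alpha>1$, $k=\lceil C_0(M+\log(1/\delta))\rceil\le n/2$, and $\eta\in(0,1)$. With probability at least $1-\delta-\eta$, $\hat L_k$ is bounded below and every $\xi$-minimizer satisfies
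\[
d_\alpha(p_{\hat\theta},p)^2\le C_\alpha\bigl(L^\star/\eta+B^{\alpha-1}\eps+\xi\bigr).
\]
In particular, if $p$ belongs to the family, then with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
d_\alpha(p_{\hat\theta},p)^2\le C_\alpha\Bigl(B^{\alpha-1}\,\frac{M+\log(1/\delta)}{n}+\xi\Bigr).
\end{equation}
\end{enumerate}
\end{proposition}

The estimator does not need to know $B$. The bound \eqref{eq:rate} is \textbf{uniform over domains, base measures, statistics, and supports}.

\paragraph{Example 1: Exponential families.}
For $\alpha=1$ and $\gamma=\frac12$, once $n\ge CK\log(2M/\delta)$, with probability at least $1-\delta$ the maximum likelihood estimator exists and
\[
\mathrm{KL}(p\,\|\,p_{\hat\theta})\le3\inf_\theta\mathrm{KL}(p\,\|\,p_\theta)+C\eps .
\]
Compared with \citet{barron}, $KM$ is replaced by $K\log M$, and no approximation of $\log p$ in the supremum norm is assumed.

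\paragraph{Example 2: Smooth scores with unknown support.}
Let $S=[0,1]^N$ with Lebesgue measure, $1\le\alpha\le2$, and $p=\exp_{2-\alpha}(f)$ with $f$ in a H\"older ball of order $s>0$. Let $(1,\phi)$ be a basis of the piecewise polynomials of degree $\lfloor s\rfloor$ on a uniform grid, with $M\asymp n^{N/(2s+N)}$. Then $L^\star=O(M^{-2s/N})$ (Appendix~\ref{app:tsallis}). For $\alpha>1$, trimmed matching therefore gives
\[
d_\alpha(p_{\hat\theta},p)^2=O_P\bigl(n^{-2s/(2s+N)}\bigr)
\]
when $\xi=O(M/n)$. The rate is governed by the smoothness of the score, although $p$ may have kinks along a support boundary on which nothing is assumed.

If $p$ is bounded away from zero, then $K=O(M)$, and exact matching attains this rate in the Fenchel-Young loss for every $s>0$. The condition $KM/n\to0$ would require $s>N/2$.

\section{Lower Bounds}\label{sec:lower}

We now show that the orders above are optimal in the worst case. The proof is in Appendix~\ref{app:lower}.

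\begin{proposition}[Optimality and failure of exact matching]\label{prop:lower}
Let $S=[0,1]$ with Lebesgue measure and $\Omega=\Omega_\alpha$, $\alpha\ge1$. In each case there are bounded statistics with the stated property. In cases 2--4 the true density is the uniform member $p_0$ of the family.
\begin{enumerate}
\item \textbf{Rate.} For $n\ge M$, every estimator $\tilde p$ has $d_\alpha(\tilde p,p)^2\ge c_\alpha M/n$ with probability at least $1/7$ under some member $p\le2$ of the family.
\item \textbf{Trimming.} For $M=3J$, $n\ge2J$, and $k\le M/15$, the loss $\hat L_k$ has no minimizer with probability at least $1/5$.
\item \textbf{Sample size.} For $M=3J$ and $n\ge J\log J$, we have $n\ge\frac1{18}K\log J$, and yet $\hat L_0$ has no minimizer with probability tending to one as $J\to\infty$.
\item \textbf{Constant error without trimming.} Let $\alpha>1$, $M=3$, and $n\ge5$. With probability at least $1/4$, $\hat L_0$ has a minimizer, and every minimizer satisfies both $\mu(\hat\theta)=P_n\phi$ and $\|p_{\hat\theta}-p\|_1\ge4/5$.
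\end{enumerate}
\end{proposition}

The statistics in cases 2--4 depend on $n$. In case 4, dropping a constant number of observations brings the squared error down to $O(1/n)$, by \eqref{eq:rate}.

\section{Related Work}\label{sec:related}

\paragraph{Moment matching and duality.}
The closest work is \citet{martins}, whose framework we use throughout. \citet{csiszar} study the existence of primal and dual solutions for convex integral functionals at a given moment vector. \citet{bec} show that, among smooth $f$-divergences, only Kullback-Leibler projection always coincides with moment matching. \citet{lin} study Fenchel-Young estimators for discrete choice models. The density power divergence of \citet{basu} is built from the same Tsallis entropies, but its objective is in general nonconvex for sparse families.

\paragraph{Families of growing dimension.}
Besides \citet{barron}, \citet{castellan} gives non-asymptotic bounds for piecewise polynomial log-densities. \citet{portnoy} treats general exponential families through higher moments of one-dimensional projections, which grow with $M$ for spline and trigonometric bases. A sample size of order $K\log M$ is familiar from least squares \citep{cdl}. The $\rho$-estimators of \citet{bbs} and \citet{baraud} need no leverage condition and are robust. They solve a nonconvex problem, and their VC-based Hellinger bounds carry a logarithmic factor.

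\paragraph{Trimming.}
The sets $W_k$ are the zonoid trimmed regions of \citet{koshevoy}. \citet{liu} observed that trimming the largest log-ratios preserves convexity and leads to a weighted estimator; Proposition~\ref{prop:equiv} carries that observation over to Fenchel-Young losses. Their error bounds assume bounded ratios and restricted strong convexity. What is new here is that $O(M)$ trimmed points suffice without such conditions.

\paragraph{Proof techniques.}
Clipping followed by re-projection is borrowed from \citet{lyubarskii}. Lemma~\ref{lem:clip} combines the idea of a random sample that misses a small set \citep{clarkson} with the exchangeability bound for leverage scores \citep{cohen}. The choice of location and scale in Appendix~\ref{app:trim} is in the spirit of \citet{huber}. Comparison with a midpoint is a standard device for likelihoods \citep{geer}.

\section{Conclusions and Future Work}

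We extended the equivalence between Fenchel-Young loss minimization and moment matching to an existence and accuracy theorem (Proposition~\ref{prop:main}). For Tsallis regularizers it yields the rate $M/n$, either from $O(K\log M)$ samples or after trimming $O(M)$ of them (Proposition~\ref{prop:tsallis}). These orders are optimal (Proposition~\ref{prop:lower}).

Three questions remain. Our bounds say nothing about the derivative penalties of continuous fusedmax, whose modulus is infinite. The trimmed bound controls the symmetrized loss rather than $L_\Omega(f_{\hat\theta};p)$. Finally, we do not know the optimal amount of trimming when $K\ll n\ll K\log M$.

\appendix
\bigskip
\begin{center}\Large\bf Appendix\end{center}

\section{Proofs for trimmed losses}\label{app:loss}

\paragraph{Proof of Proposition~\ref{prop:equiv}.}
We have $\tm_k(f_\theta)=\min_{v\in W_k}\theta^\top v$. Hence $-\tm_k(f_\theta)$ is finite and convex, and its subgradients are the vectors $-v$ with $v$ attaining this minimum. At a regular point the subgradients of $\hat L_k$ are therefore the vectors $\mu(\theta)-v$, and one of them vanishes exactly under the stated condition. \qed

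\paragraph{A sufficient condition for regularity.}
If $\Omega=\Omega_\alpha$ with $\alpha\ge1$, $\nu(S)<\infty$, and $\phi$ is bounded, then every $\theta\in\R^M$ is regular. Indeed, a unique $\tau(\theta)$ normalizes $\exp_{2-\alpha}(f_\theta-\tau)$, and monotonicity gives $|\tau(\theta)-\tau(\theta')|\le\|f_\theta-f_{\theta'}\|_\infty$. Thus $\mu$ is a continuous selection of subgradients of the finite convex function $\Psi$, which is therefore differentiable.

\section{Proofs for the tilt representation}\label{app:tilt}

We use the following standard facts \citep{blm}. Here $\sigma_i$ are independent random signs and $\mathcal F$ is a countable class of functions with $|f|\le b$ and $Pf^2\le V$.
\begin{itemize}
\item[(F1)] Bernstein: for $f\in\mathcal F$ with $Pf=0$, $\Pr\{|P_nf|\ge u\}\le2\exp\bigl(-nu^2/(2V+2bu/3)\bigr)$.
\item[(F2)] Talagrand-Bousquet: $Z=\sup_{\mathcal F}(P_n-P)f$ satisfies $Z\le2\E Z+C(\sqrt{Vx/n}+bx/n)$ with probability at least $1-e^{-x}$.
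\item[(F3)] Symmetrization: $\E Z\le\frac2n\E\sup_{\mathcal F}\sum_i\sigma_if(t_i)$.
\item[(F4)] Contraction: for a bounded set $A$ of vectors and a $1$-Lipschitz $u$ with $u(0)=0$, we have $\E\sup_{a\in A}\sum_i\sigma_iu(a_i)\le\E\sup_{a\in A}\sum_i\sigma_ia_i$.
\item[(F5)] VC bound: for a $D$-dimensional linear space $\cG$ of functions and fixed points $x_1,\dots,x_\ell$, we have $\E\sup_{g\in\cG}\sum_i\sigma_i\mathbf 1\{g(x_i)>0\}\le C\sqrt{D\ell}$.
\end{itemize}
In this appendix $\|\cdot\|_2$ is the norm of $L^2(P)$.

\subsection{Proof of Proposition~\ref{prop:tilt}, part 1}

Let $e=\Sigma^{-1/2}(\phi-P\phi)$ and $\lambda=\|e\|^2$. Then $P\lambda=M$ and, after discarding a null set, $\lambda\le K$. Put $h_0=(P_ne)^\top e$, so that $Ph_0=0$, $P[h_0e]=P_ne$, and $\|h_0\|_2=\|P_ne\|$.

Apply (F2) to the functions $a^\top e$, with $a$ in a countable dense subset of the unit sphere. Here $b=\sqrt K$, $V=1$, $\E Z\le\sqrt{M/n}$, and we take $x=\log(2/\delta)\le n/K$. This gives $\|h_0\|_2^2\le C\eps$ with probability at least $1-\delta/2$.

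Write $h_0=h_1+\rho$, where $h_1$ is $h_0$ clipped to $[-\gamma/2,\gamma/2]$. Fix $t$ with $\lambda(t)>0$; at other points $\rho(t)=0$. Then $h_0(t)$ is an average of the centered variables $e(t_i)^\top e(t)$. These have variance $\lambda(t)$ and are bounded by $b_t=\sqrt{K\lambda(t)}\in[\lambda(t),K]$. For $u\ge\gamma/2$ we have $2\lambda(t)+2b_tu/3\le5b_tu/\gamma$. By (F1), with $s_t=5b_t/(n\gamma)$ and $z=n\gamma^2/K$,
\[
\E\rho(t)^2\le\int_0^\infty4y\exp\Bigl(-\frac{y+\gamma/2}{s_t}\Bigr)dy
=4s_t^2\exp\Bigl(-\frac{\gamma}{2s_t}\Bigr)
\le\frac{100K\lambda(t)}{n^2\gamma^2}\exp(-z/10).
\]
Integrating in $t$ and applying Markov's inequality,
\[
\Pr\bigl\{\|\rho\|_2^2>\gamma^2/(8K)\bigr\}\le800Mz^{-2}\exp(-z/10)\le\delta/2
\]
as soon as $z\ge50\log(2M/\delta)$.

Suppose both good events occur. Let $\Pi$ be the orthogonal projection onto the span of $1$ and the coordinates of $e$, and set $h=h_1+\Pi\rho$. By Cauchy-Schwarz, $|\Pi\rho|\le\sqrt{1+K}\,\|\rho\|_2\le\gamma/2$, so $|h|\le\gamma$. Also $\|h\|_2\le2\|h_0\|_2$. Finally $\Pi h=\Pi h_0=h_0$, so $Ph=0$ and $P[he]=P_ne$. This is the claimed moment identity. \qed

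\subsection{A deviation bound for clipped affine functions}

Let $T(y)=\max\{-1,\min\{y,1\}\}$, $D=M+1$, and $\Phi=(1,\phi)$. Define
\[
\cG=\{a^\top\Phi:a\in\R^D\},\qquad \cG_r=\{g\in\cG:PT(g)^2\le r\}.
\]

\begin{lemma}\label{lem:clip}
Let $u:\R\to[-1,1]$ be nondecreasing and $1$-Lipschitz with $u(0)=0$. Let $0<r\le\frac12$ and $x>0$. With probability at least $1-e^{-x}$,
\[
\sup_{g\in\cG_r}(P_n-P)u(g)\le C\Bigl(\sqrt{\frac{r(D+x)}n}+\frac{D+x}n\Bigr).
\]
\end{lemma}

\begin{proof}
The process is continuous in $a$, so we may replace $\cG_r$ by a countable subset with dense coefficients. We cover it by random subclasses that are easy to control.

\emph{Step 1: An auxiliary sample.} Let $m=\lceil D/r\rceil$. For $Y=(Y_1,\dots,Y_m)\in S^m$ define
\[
\lambda_Y(t)=\sup\Bigl\{g(t)^2:g\in\cG,\ \sum_{j\le m}g(Y_j)^2\le1\Bigr\}\in[0,\infty],\qquad
\Lambda_Y=P\min\{\lambda_Y,1\}.
\]
With $\Sigma_Y=\sum_j\Phi(Y_j)\Phi(Y_j)^\top$, we have $\lambda_Y(t)=\Phi(t)^\top\Sigma_Y^+\Phi(t)$ if $\Phi(t)$ is in the range of $\Sigma_Y$, and $\lambda_Y(t)=\infty$ otherwise.

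Suppose that $Y_1,\dots,Y_{m+1}$ are i.i.d.\ from any distribution, and put $\lambda=\lambda_Y(Y_{m+1})$. Then $\lambda/(1+\lambda)$, read as $1$ if $\lambda=\infty$, is the last diagonal entry of the orthogonal projection of $\R^{m+1}$ onto $\{(g(Y_j))_{j\le m+1}:g\in\cG\}$. This projection has trace at most $D$, so exchangeability gives
\begin{equation}\label{eq:lev}
\E\min\{\lambda,1\}\le2\,\E\frac{\lambda}{1+\lambda}\le\frac{2D}{m+1}\le2r .
\end{equation}

\emph{Step 2: Each function is covered with probability at least $e^{-4D}$.} Draw $Y\sim P^m$ independently of the data. Set
\[
\cG_Y=\Bigl\{g\in\cG_r:\sum_jg(Y_j)^2<9D\Bigr\}\quad\text{if }\Lambda_Y\le9r,
\]
and $\cG_Y=\emptyset$ otherwise. Fix $g\in\cG_r$ and let $E=\{|g|\le1\}$, so that $P(E^c)\le r$. Since $rm\le3D/2$, all the $Y_j$ lie in $E$ with probability at least $(1-r)^m\ge e^{-2rm}\ge e^{-3D}$.

Conditionally on this event, the $Y_j$ are i.i.d.\ from $P'=P(\cdot\mid E)$. The conditional mean of $\sum_jg(Y_j)^2$ is at most $mr/(1-r)\le3D$. Since $\Lambda_Y\le r+P'\min\{\lambda_Y,1\}$, \eqref{eq:lev} applied to $P'$ bounds the conditional mean of $\Lambda_Y$ by $3r$. Two applications of Markov's inequality, and $D\ge2$, yield
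\begin{equation}\label{eq:cover}
\Pr\nolimits_Y\{g\in\cG_Y\}\ge e^{-3D}/3\ge e^{-4D}.
\end{equation}

\emph{Step 3: Each subclass has small deviations.} Let $Z_Y=\sup_{\cG_Y}(P_n-P)u(g)$, with $Z_Y=0$ for an empty class. Fix $Y$ with $\cG_Y\neq\emptyset$. Given the data, let $I=\{i:\lambda_Y(t_i)>1\}$. Outside $I$, (F4) and Cauchy-Schwarz for the form $\Sigma_Y$ give
\[
\E_\sigma\sup_{\cG_Y}\sum_{i\notin I}\sigma_iu(g(t_i))
\le\E_\sigma\sup_{a^\top\Sigma_Ya\le9D}a^\top\sum_{i\notin I}\sigma_i\Phi(t_i)
\le3\Bigl(D\sum_{i\notin I}\lambda_Y(t_i)\Bigr)^{1/2}.
\]
On $I$, write $u(g)=-1+\int_{-1}^1\mathbf 1\{u(g)>s\}\,ds$. Since $u$ is continuous and nondecreasing and $\cG$ contains the constants, each set $\{u(g)>s\}$ equals $\{g'>0\}$ for some $g'\in\cG$. By (F5), these indices contribute at most $C\sqrt{D|I|}$.

The two contributions add up to at most $C(D\sum_i\min\{\lambda_Y(t_i),1\})^{1/2}$. By (F3) and Jensen's inequality,
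\[
\E Z_Y\le C\sqrt{D\Lambda_Y/n}\le C\sqrt{Dr/n}.
\]
Moreover $|u|\le|T|$, so $Pu(g)^2\le r$ on $\cG_Y$. Let $\beta$ be the bound in the lemma, with $C$ large enough. Then (F2) shows that, for every $Y$, the event $Z_Y>\beta$ has probability at most $e^{-x-4D}$ over the data.

\emph{Step 4: Averaging over the cover.} Consider $Q=\Pr_Y\{Z_Y>\beta\}$ as a function of the data. By Fubini's theorem, $\E Q\le e^{-x-4D}$. If some $g\in\cG_r$ has $(P_n-P)u(g)>\beta$, then $Q\ge e^{-4D}$ by \eqref{eq:cover}. By Markov's inequality this has probability at most $e^{-x}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tilt}, part 2}\label{app:trim}

Put $x=\log(2/\delta)$ and $r=C_1(D+x)/n$, with the universal constant $C_1$ so large that the bound in Lemma~\ref{lem:clip} is at most $r/4$. Then $r\le3C_1\eps$. Taking $C_0\ge6C_1$ ensures $2r\le C_0\eps\le k/n\le\frac12$.

Apply the lemma to $u=T$ and to $u=\frac12[T]_+^2$. With probability at least $1-\delta$, every $g\in\cG_r$ satisfies
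\[
P_nT(g)\le PT(g)+r/4,\qquad P_n[T(g)]_+^2\le 3r/2\le k/n .
\]
By the second inequality, at most $k$ observations have $g\ge1$. The $n-k$ smallest values therefore satisfy $g\le T(g)$, and
\begin{equation}\label{eq:tm}
\tm_k(g)\le\tm_k(T(g))\le P_nT(g)\le PT(g)+r/4\qquad(g\in\cG_r).
\end{equation}

The set $\{P[(1+h)\phi]:h\in\cH(r)\}$ is convex and compact, because $\cH(r)$ is weak-$*$ compact in $L^\infty(P)$ and $\phi$ is integrable. Suppose it is disjoint from $W_k$. Strict separation gives $f=f_\theta$ and $\kappa>0$ with
\begin{equation}\label{eq:sep}
\tm_k(f)\ge P[(1+h)f]+\kappa\qquad(h\in\cH(r)).
\end{equation}

For each $s>0$, the intermediate value theorem provides $c_s$ such that $g_s=(f-c_s)/s$ and $h_s=T(g_s)$ satisfy $Ph_s=0$. If $|h|\le1$, then $(g_s-h_s)(h-h_s)\le0$ pointwise. If also $Ph=0$, it follows that
\[
P[(f-sh_s)(h-h_s)]\le0 .
\]
Taking $h=0$ gives $sPh_s^2\le P|f|$. Taking $h=h_{s'}$, and adding the same inequality with $s$ and $s'$ exchanged, gives
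\[
s\|h_{s'}-h_s\|_2^2\le(s-s')P[h_{s'}(h_{s'}-h_s)]\le|s-s'|\,\|h_{s'}-h_s\|_2 .
\]
Hence $s\mapsto Ph_s^2$ is continuous on $(0,\infty)$ and tends to zero at infinity.

Whenever $Ph_s^2\le r$, we have $g_s\in\cG_r$ and $h_s\in\cH(r)$. Using \eqref{eq:tm}, then \eqref{eq:sep}, and then $(1+T(y))\,y\ge(1+T(y))\,T(y)$, we get
\[
r/4\ \ge\ \tm_k(g_s)\ \ge\ P[(1+h_s)g_s]+\kappa/s\ \ge\ Ph_s^2+\kappa/s .
\]
So $Ph_s^2$ never lies in $(r/4,r]$, and by continuity it is at most $r/4$ for every $s$. But then $\kappa/s\le r/4$ for every $s>0$, a contradiction. \qed

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

We work on the events of Proposition~\ref{prop:tilt}. Since $\omega(1)<\infty$, $\Omega$ is finite at every tilt. For $h\in\cH(r)$ and $\theta\in\Theta$, the losses $L_\Omega(f_\theta;(1\pm h)p)$ are nonnegative and sum to at most $2L_\Omega(f_\theta;p)+\omega(r)$. Therefore
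\begin{equation}\label{eq:reflect}
L_\Omega(f_\theta;(1+h)p)\le2L_\Omega(f_\theta;p)+\omega(r).
\end{equation}

\paragraph{Exact matching.}
Let $q=(1+h/\gamma)p$, noting that $h/\gamma\in\cH(C_0\eps/\gamma^2)$. Then $P_n\phi=(1-\gamma)P\phi+\gamma\E_q[\phi]$, so
\begin{equation}\label{eq:split}
\hat L_0(\theta)=(1-\gamma)L_\Omega(f_\theta;p)+\gamma L_\Omega(f_\theta;q)+\text{const}.
\end{equation}
For small $y\in\R^M$, the function $h_y=y^\top\Sigma^{-1}(\phi-P\phi)$ lies in $\cH(1)$, and its tilt has moments $P\phi+y$. Nonnegativity of the loss at that tilt gives
\[
L_\Omega(f_\theta;p)\ge\theta^\top y+\Omega(p)-\Omega((1+h_y)p).
\]
Taking $y$ along the $2M$ signed coordinate directions shows that $L_\Omega(f_\theta;p)\to\infty$ as $\|\theta\|\to\infty$. By \eqref{eq:split} the same holds for $\hat L_0$, which is lower semicontinuous and so has a minimizer.

For a minimizer $\hat\theta$ and any $\theta\in\Theta$, \eqref{eq:split} and \eqref{eq:reflect} give
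\[
(1-\gamma)L_\Omega(f_{\hat\theta};p)\le(1+\gamma)L_\Omega(f_\theta;p)+\gamma\,\omega(C_0\eps/\gamma^2).
\]
Since $\gamma\le\frac12$, this implies \eqref{eq:exact}.

\paragraph{Trimmed matching.}
Let $q=(1+h)p$, so that $\E_q[\phi]\in W_k$. Then $\E_q[f_\theta]-\Delta_k(\theta)\le\tm_k(f_\theta)\le\E_q[f_\theta]$, and hence
\[
-\Omega(q)\ \le\ \hat L_k(\theta)\ \le\ -\Omega(q)+L_\Omega(f_\theta;q)+\Delta_k(\theta)\qquad(\theta\in\Theta).
\]
Thus $\hat L_k$ is bounded below. Put $\bar\theta=(\hat\theta+\theta)/2$. By the definition of $\Psi$ and the concavity of $\tm_k$,
\begin{align*}
L^{\rm sym}_\Omega(\hat\theta,\theta)&=\Psi(\hat\theta)+\Psi(\theta)-2\Psi(\bar\theta)
\le\hat L_k(\hat\theta)+\hat L_k(\theta)-2\hat L_k(\bar\theta)\\
&\le\xi+\hat L_k(\theta)-\inf\hat L_k
\le\xi+L_\Omega(f_\theta;q)+\Delta_k(\theta).
\end{align*}
Now \eqref{eq:reflect} gives \eqref{eq:trimmed}. \qed

\section{Proofs for Tsallis regularizers}\label{app:tsallis}

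Write $L=L_{\Omega_\alpha}$. Let $\psi(y)=y^\alpha/(\alpha(\alpha-1))$ for $\alpha>1$ and $\psi(y)=y\log y$ for $\alpha=1$. For $y\ge0$ and $|h|\le1$,
\[
\psi(y(1+h))+\psi(y(1-h))-2\psi(y)=y^\alpha\chi(h),
\]
where $\chi$ is continuous, positive for $h\ne0$, and $\chi(h)/h^2\to1$ as $h\to0$. By compactness, the three quantities $\chi(h)$, $h^2$, and $((1+h)^{\alpha/2}-(1-h)^{\alpha/2})^2$ are comparable up to constants depending on $\alpha$. This has two consequences.

First, $\omega(r)\le C_\alpha\sup_{h\in\cH(r)}\int p^\alpha h^2\le C_\alpha B^{\alpha-1}r$. This proves part 1 of Proposition~\ref{prop:tsallis}.

Second, nonnegativity of the loss at $(q+q')/2$ gives $L(f;q)+L(f;q')\ge c_\alpha d_\alpha(q,q')^2$. Maximizing sequences for $\Psi(\theta)$ are therefore Cauchy in $d_\alpha$ and share a limit $p_\theta$. Passing to that limit, and then using the triangle inequality, we obtain
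\begin{equation}\label{eq:strong}
L(f_\theta;q)\ge c_\alpha d_\alpha(q,p_\theta)^2,\qquad
L^{\rm sym}_{\Omega_\alpha}(\theta,\theta')\ge c_\alpha d_\alpha(p_\theta,p_{\theta'})^2 .
\end{equation}

\paragraph{Proof of Proposition~\ref{prop:tsallis}, part 2.}
Fix $\theta$ with $L(f_\theta;p)\le L^\star+\eta B^{\alpha-1}\eps$, and write $f=f_\theta$. We must bound $\Delta_k(\theta)$. Let $b=(2B)^{\alpha-1}/(\alpha-1)$, the Lipschitz constant of $\psi$ on $[0,2B]$. For $h\in\cH(1)$, the inequality $L(f;(1+h)p)\ge0$ implies
\[
P[hf]-bP|h|\le L(f;p).
\]
Let $t,t'$ be independent with law $P$, put $X=f(t)-f(t')$, and take
\[
h(t)=\E\bigl[\operatorname{sign}(X)\mathbf 1\{|X|>2b\}\mid t\bigr].
\]
By antisymmetry, $Ph=0$ and $P[hf]=\frac12\E[|X|\mathbf 1\{|X|>2b\}]$. Also $P|h|\le\Pr\{|X|>2b\}$. Hence $\E[|X|-2b]_+\le2L(f;p)$. Fixing a suitable value of $t'$, we find $c\in\R$ such that $R=[|f-c|-2b]_+$ satisfies $PR\le2L(f;p)$.

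Since $k\le n/2$, the $k$ largest and $k$ smallest scores can be taken from disjoint sets of indices. By Markov's inequality, with probability at least $1-\eta$,
\[
\Delta_k(\theta)\le\frac{4bk+nP_nR}{n-k}\le\frac{8bk}{n}+\frac{4L(f;p)}\eta .
\]
Insert this into \eqref{eq:trimmed}, using $k/n\le C\eps$ and the bound on $\omega$. Then \eqref{eq:strong} bounds both $d_\alpha(p_{\hat\theta},p_\theta)^2$ and $d_\alpha(p_\theta,p)^2$ as required. If $p$ is in the family, then $L^\star=0$, and letting $\eta\to0$ gives \eqref{eq:rate}. \qed

\paragraph{Details for Example 2.}
Taylor expansion on each cell gives $g$ in the span of $(1,\phi)$ with $\|g-f\|_\infty=O(M^{-s/N})$. For $1\le\alpha\le2$ and any density $q$, the mean value theorem gives $|q-p|\le2|q^{\alpha/2}-p^{\alpha/2}|(q+p)^{1-\alpha/2}$. Since $\nu(S)=1$, the Cauchy-Schwarz and Jensen inequalities yield $\|q-p\|_1\le Cd_\alpha(q,p)$. As $L(f;p)=0$, we also have $L(f;q)\ge c_\alpha d_\alpha(q,p)^2$. Therefore
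\[
L(g;p)=\sup_q\Bigl\{\int(q-p)(g-f)-L(f;q)\Bigr\}
\le\sup_{y\ge0}\bigl\{C\|g-f\|_\infty\,y-c_\alpha y^2\bigr\}=O(M^{-2s/N}).
\]
Adding a constant to $g$ does not change the loss, so this bounds $L^\star$. Finally, equivalence of norms for polynomials on a cube gives $\|g\|_\infty^2\le C_{s,N}M\int g^2d\nu$ for all $g$ in the span. Hence $K=O(M)$ when $p$ is bounded away from zero.

\section{Proofs for the lower bounds}\label{app:lower}

By Appendix~\ref{app:loss}, all parameters are regular in these examples.

\paragraph{Rate.}
Split $[0,1]$ into $M$ equal intervals. Let $\phi_j$ be $+1$ and $-1$ on the two halves of the $j$th interval, and zero elsewhere. With $a^2=M/(8n)$, consider the densities $q_\sigma=1+a\sum_j\sigma_j\phi_j$ for $\sigma\in\{\pm1\}^M$. They belong to the family, since any function of $q_\sigma$ is affine in $\sum_j\sigma_j\phi_j$.

Neighboring densities satisfy $\int(\sqrt{q_\sigma}-\sqrt{q_{\sigma'}})^2\le2a^2/M$, so their $n$-fold products are within total variation $1/2$. Assouad's lemma \citep[Theorem~2.12]{tsybakov} then says that any estimator of $\sigma$ has expected Hamming error at least $M/4$ for some $\sigma$. For that $\sigma$, the error is at least $M/8$ with probability at least $1/7$. Apply this to the index $\tilde\sigma$ of the density nearest to $\tilde p$. On that event,
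\[
d_\alpha(\tilde p,q_\sigma)^2\ge\tfrac14d_\alpha(q_{\tilde\sigma},q_\sigma)^2\ge c_\alpha a^2 .
\]

\paragraph{Trimming and sample size.}
Take disjoint intervals $I_1,\dots,I_J$ of length $a$, with $Ja\le\frac12$, and the statistics $t^\ell\mathbf 1_{I_j}(t)$ for $\ell=0,1,2$. Let $N_1$ count the intervals that contain exactly one observation.

An admissible weight vector has at most $k$ zero entries. So if $N_1>k$, it gives positive weight to an observation $t_i$ that is alone in some $I_j$. A matching density $q$ would have $\int_{I_j}q>0$ and $\int_{I_j}(t-t_i)^2q=0$, which is impossible. By Proposition~\ref{prop:equiv}, $\hat L_k$ then has no minimizer. Note that $\E N_1=Jna(1-a)^{n-1}$.

For case 2, take $a=1/n$. Then $\E N_1\ge J/e$ and $N_1\le J$, so
\[
\Pr\{N_1>J/5\}\ge\frac{1/e-1/5}{4/5}>\frac15 .
\]

For case 3, take $a=(\log J)/(2n)\le1/(2J)$. An orthonormal basis of the span of $(1,\phi)$ consists of three rescaled Legendre polynomials on each $I_j$ and the normalized indicator of the remaining set. It gives $K\le(1+3+5)/a=18n/\log J$. For $J\ge2$ we have $\E N_1\ge\frac12J^{1/3}\log J$. Two given intervals each contain exactly one observation with probability
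\[
n(n-1)a^2(1-2a)^{n-2}\le(1-a)^{-2}\bigl(na(1-a)^{n-1}\bigr)^2 .
\]
The second moment inequality now yields $\Pr\{N_1\ge1\}\ge\bigl(1/\E N_1+(1-a)^{-2}\bigr)^{-1}\to1$.

\paragraph{Constant error without trimming.}
Let $I=[0,1/n]$ and $U=[\frac12,1]$, and take
\[
\phi(t)=\bigl(\mathbf 1_I(t),\ t\mathbf 1_I(t),\ t^2\mathbf 1_I(t)+\zeta\mathbf 1_U(t)\bigr),
\]
where $\zeta>0$ is small, depending only on $n$ and $\alpha$. Consider the event that $I$ contains exactly one observation $t_*$, that $t_*\in[0.1/n,0.9/n]$, and that $a:=P_n(U)>0$. Its probability is at least $0.8/e-2^{-n}>1/4$. On this event, a density $q$ matches the sample moments if and only if
\begin{equation}\label{eq:drag}
\int_Iq=\frac1n,\qquad\int_I(t-t_*)q=0,\qquad\int_I(t-t_*)^2q=\zeta\Bigl(a-\int_Uq\Bigr).
\end{equation}

For small $\zeta$, one solution consists of a narrow box centered at $t_*$ strictly inside $I$, together with a constant on $(1/n,1/2)$. Varying the mass, center, and width of the box shows that every $v$ near $P_n\phi$ is the moment vector of a bounded density $q_v$. Since $\hat L_0(\theta)\ge\theta^\top(v-P_n\phi)-\Omega_\alpha(q_v)$, the loss is coercive and has a minimizer. For any minimizer $\hat\theta$, the density $\hat q=p_{\hat\theta}$ satisfies \eqref{eq:drag}. Because $\hat q$ maximizes $\E_q[f_{\hat\theta}]-\Omega_\alpha(q)$, it minimizes $\int q^\alpha$ among the solutions of \eqref{eq:drag}.

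Let $\Gamma(V)$ be the minimum of $\int_\R u^\alpha$ over $u\ge0$ with $\int u=1/n$ and $\int(t-t_*)^2u=V$. It is attained by a multiple of the maximizing density for a concave quadratic score centered at $t_*$. That density is symmetric and compactly supported, since $\alpha>1$. By dilation, $\Gamma(V)=c_{n,\alpha}V^{-(\alpha-1)/2}$ with $c_{n,\alpha}>0$, and the support shrinks to $t_*$ as $V\to0$.

Use this optimal $u$ with $V=\zeta a$ on $I$, a constant of height at most $3$ on $(1/n,1/2)$, and zero on $U$. For small $\zeta$ the resulting density solves \eqref{eq:drag}. Writing $\hat a=\int_U\hat q<a$, we conclude that
\[
\Gamma(\zeta(a-\hat a))\le\int\hat q^{\,\alpha}\le\Gamma(\zeta a)+3^\alpha,
\qquad\text{so}\qquad
(1-\hat a/a)^{-(\alpha-1)/2}\le1+3^\alpha/\Gamma(\zeta).
\]
Since $\Gamma(\zeta)\to\infty$ as $\zeta\to0$, a small enough $\zeta$ forces $\hat a\le1/10$. As $P(U)=1/2$, this gives $\|\hat q-p\|_1\ge4/5$. \qed

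\end{document}
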